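\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}

\title{\LARGE \bf A Short Proof That Supervisor Obfuscation Against Covert Actuator Attackers Is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supervisor obfuscation replaces a finite-state supervisor by one that gives the same closed-loop behavior and that no covert actuator attacker can exploit to cause damage. The attackers considered read the control commands, and are detected when the supervisor observes an event that its last command disabled. Tai, Lin and Su showed that all the obfuscated supervisors are encoded by a computable finite automaton, by means of an attacker synthesis, a supervisor synthesis and an iterated pruning. We give a short, self-contained proof that needs none of these steps. One fixed attacker is the strongest covert attacker against every supervisor, so shrinking the commands preserves resilience. Hence a history of commands and events belongs to an obfuscated supervisor exactly when following it, and otherwise acting as the least control equivalent supervisor, is itself an obfuscation. The resulting automaton has singly exponential size, and the attacker need not observe the events that it attacks.
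\end{abstract}

\section{Introduction}

When control commands travel over a network, an intruder may read and alter them before they reach the actuators. A supervisor that is safe in isolation may then let the plant suffer damage without noticing anything unusual.

For discrete-event systems, the defenses that have been studied include: 1) detecting an attack and switching to a safe mode \cite{CWKL18}, 2) synthesizing a resilient supervisor from the outset \cite{LZS19b,Su20}, and 3) supervisor obfuscation \cite{ZLS18}, in which a given supervisor is exchanged for a resilient one with the same closed-loop behavior. The method of \cite{ZLS18} searches among supervisors of bounded size. Tai, Lin and Su \cite{TLS22} removed the bound. Their main theorem \cite[Theorems IV.3--IV.5]{TLS22} provides a finite automaton that encodes exactly the obfuscated supervisors, and from which one of them can be extracted. Their proof builds a structure containing all the control equivalent supervisors, synthesizes a supremal attacker against it, synthesizes a supervisor against that attacker, and repeats a further synthesis until no dead end remains. The later version \cite{TLS24} has the same four steps, and we know of no other proof.

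We prove this theorem directly. The contributions are the following.
\begin{enumerate}[1.]
\item We show that, in the model of \cite{TLS22}, the quantification over covert attackers reduces to one fixed attacker. Consequently, an obfuscated supervisor exists if and only if the least control equivalent supervisor is resilient.
\item We define the automaton of all obfuscated supervisors explicitly, from state estimates and one graph search. Its size is singly exponential in the numbers of plant states and events, whereas the bound in \cite{TLS22} is triply exponential.
\item We do not assume that the attacker observes the attackable events. Both \cite{TLS22} and \cite{TLS24} assume this, and \cite[Remark III.1]{TLS24} explains that their method relies on it.
\end{enumerate}

Several ingredients are not new. Lemma III.1 is a form of the conditions $\mathcal{C}_1,\mathcal{C}_2$ of \cite{TLS22}; see also \cite[Lemma 1]{ZLS18} and the enabled and disabled sets of supervisor reduction \cite{SW04}. Testing a least supervisor against an upper bound is the classical use of infimal observable superlanguages \cite{RW90}; see also the range control problem \cite{YL16r}. Modeling enablement attacks by added self-loops appears in \cite{CWKL18,LZS19}, and bipartite automata over state estimates appear in \cite{YL16}. The fact that the attacker controls every detecting transition is noted in the proof of \cite[Proposition IV.2]{TLS22}. What we add is the fixed attacker, the monotonicity it gives, and the use of the least supervisor to complete an arbitrary history.

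Section II fixes notation. Section III presents the model and describes the control equivalent supervisors. Section IV constructs the obfuscated ones, and Section V concludes. A small example accompanies the constructions, and the longer proofs are in the appendices.

\section{Preliminaries}

We use the standard terminology of \cite{CL08}. The finite event set is partitioned as $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$ into controllable and uncontrollable events, and into observable and unobservable events. The projection $P:\Sigma^*\to\Sigma_o^*$ erases $\Sigma_{uo}$. We write $s\le t$ if $s$ is a prefix of $t$. The set of control commands is $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$.

Automata are finite and deterministic, with partial transition functions. For an automaton $G$ with transition function $\xi$, the set of events defined at $q$ is $En_G(q)$, and $\xi(Y,\sigma)$ is the set of $\sigma$-successors of the states in $Y$. The closed and marked behaviors are $L(G)$ and $L_m(G)$, and $\|$ is the synchronous product. The empty automaton has closed behavior $\varnothing$.

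\section{Control Equivalent Supervisors}

\subsection{Component models}

The model is that of \cite{TLS22}.

\subsubsection{Plant}
The plant is $G=(Q,\Sigma,\xi,q_0,Q_d)$. Its marked states $Q_d$ are the damage states.

\subsubsection{Supervisor}
A supervisor is an automaton over $\Sigma$ in which uncontrollable events are defined everywhere and unobservable events label only self-loops. Its command at a state is the set of events defined there. We fix the original supervisor $S=(Q_S,\Sigma,\xi_S,p_0)$ and put $K=L(G\|S)$.

We represent other supervisors by maps $f:\Sigma_o^*\to\Gamma$ computed by finite Moore machines. The language $L(f)$ is given by $\varepsilon\in L(f)$ and
\[
s\sigma\in L(f)\iff s\in L(f)\text{ and }\sigma\in f(P(s)).
\]
The two representations give the same languages. From an automaton, send the undefined observable transitions to a sink with output $\Sigma_{uc}$. From a Moore machine, keep at each state the observable transitions in its output and add self-loops for the unobservable events in its output. All notions below depend on a supervisor only through its language. We write $f\subseteq g$ if $f(w)\subseteq g(w)$ for all $w$; this implies $L(f)\subseteq L(g)$.

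A \emph{history} is a prefix of a string over $\Sigma\cup\Gamma$ of the form
\begin{equation}\label{eq:history}
\gamma_0u_0\,\sigma_1\gamma_1u_1\cdots\sigma_n\gamma_nu_n,
\end{equation}
where $\gamma_i\in\Gamma$, $u_i\in(\gamma_i\cap\Sigma_{uo})^*$ and $\sigma_{i+1}\in\gamma_i\cap\Sigma_o$. We put $w_i=\sigma_1\cdots\sigma_i$, with $w_0=\varepsilon$. The \emph{bipartite supervisor} $BT(f)$ generates the histories in which every command satisfies $\gamma_i=f(w_i)$.

\subsubsection{Command execution under attack}
Let $\Sigma_{c,a}\subseteq\Sigma_c$ be the attackable events, and put $U=\Sigma_{c,a}\cap\Sigma_{uo}$. The automaton $M(f)$, written $CE^A\|BT(f)^A$ in \cite{TLS22}, operates as follows. When the observation so far is $w$, it issues $\gamma=f(w)$ and then permits exactly these moves:
\begin{enumerate}[(a)]
\item an event in $(\gamma\cap\Sigma_{uo})\cup U$, which leaves its state unchanged;
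\item an event in $\gamma\cap\Sigma_o$, after which the next command is due;
\item an event in $(\Sigma_{c,a}\cap\Sigma_o)-\gamma$, which leads to the \emph{detection state}, where it halts.
\end{enumerate}

\subsubsection{Actuator attacker}
Let $\Sigma_{o,a}\subseteq\Sigma$ be the events that the attacker observes. An attacker is an automaton $\mathcal{A}$ over $\Sigma\cup\Gamma$ in which events outside $\Sigma_{c,a}$ are defined everywhere and events outside $\Sigma_{o,a}\cup\Gamma$ label only self-loops. We do not require $\Sigma_{c,a}\subseteq\Sigma_{o,a}$.

\textbf{Definition III.1 (Resilience):} An attacker $\mathcal{A}$ is \emph{covert} against $f$ if $G\|M(f)\|\mathcal{A}$ cannot reach the detection state. It is \emph{damage-reachable} if this product can reach a state whose plant component is in $Q_d$. The supervisor $f$ is \emph{resilient} if no attacker is both.

\textbf{Definition III.2 (Obfuscation):} The supervisor $f$ is \emph{control equivalent} to $S$ if $L(G)\cap L(f)=K$. It is \emph{obfuscated} if it is also resilient. The set of obfuscated supervisors is denoted by $\mathcal{F}$.

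\textbf{Problem 1:} Compute a finite automaton that encodes $\mathcal{F}$, in the sense that its closed behavior is $\bigcup_{f\in\mathcal{F}}L(BT(f))$.

\textbf{Problem 2:} Compute a member of $\mathcal{F}$, or report that there is none.

\textbf{Example III.1} Let $\Sigma=\{a,c,d,e\}$, $\Sigma_{uc}=\{c\}$ and $\Sigma_{uo}=\Sigma_{c,a}=\{e\}$. The plant has initial state $0$, damage state $5$, and transitions
\[
0\xrightarrow{a}1,\qquad 0\xrightarrow{e}2\xrightarrow{a}3\xrightarrow{d}4\xrightarrow{c}5 .
\]
The supervisor $S$ has one state $p$, with command $\{a,c,d\}$. Then $K=\{\varepsilon,a\}$. An attacker that enables $e$ is never detected and lets the plant execute $eadc$, so $S$ is not resilient.

\subsection{Main idea}

Control equivalence confines each command to an interval, so there is a least control equivalent supervisor $\ell$. Resilience turns out to be preserved when commands shrink. Therefore, if any obfuscated supervisor can produce a history $h$, then the supervisor that follows $h$ and otherwise acts as $\ell$ is obfuscated. A finite automaton can test this last property while reading $h$.

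\subsection{The least control equivalent supervisor}

For $w\in\Sigma_o^*$, the estimate of the state of $G\|S$ is
\[
x(w)=\{(\xi(q_0,s),\xi_S(p_0,s))\mid s\in K,\ P(s)=w\}.
\]
The subset construction computes the set $X$ of all estimates, the empty one included if it occurs, and a total function $\delta$ with $\delta(x(w),\sigma)=x(w\sigma)$ for $\sigma\in\Sigma_o$. Since $S$ changes state only on observable events, the pairs in an estimate share their second component. Thus $|X|\le2^{|Q|}|Q_S|$. Define
\begin{align*}
\lo(x)&=\Sigma_{uc}\cup\textstyle\bigcup_{(q,p)\in x}\big(En_G(q)\cap En_S(p)\big),\\
\hi(x)&=\Sigma-\textstyle\bigcup_{(q,p)\in x}\big(En_G(q)-En_S(p)\big).
\end{align*}
If the pairs in $x\ne\varnothing$ share $p$, then $\lo(x)\subseteq En_S(p)\subseteq\hi(x)$. Also $\hi(\varnothing)=\Sigma$. So $\lo(x)\subseteq\hi(x)$ always holds.

\textbf{Lemma III.1:} For a supervisor $f$, the following are equivalent:
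\begin{enumerate}[(i)]
\item $f$ is control equivalent to $S$;
\item $\lo(x(w))\subseteq f(w)\subseteq\hi(x(w))$ for all $w\in\Sigma_o^*$;
\item these inclusions hold for all $w\in L(f)\cap\Sigma_o^*$.
\end{enumerate}

\emph{Proof:} See Appendix \ref{app:interval}. \hfill$\blacksquare$

In particular, the supervisor
\[
\ell(w)=\lo(x(w))
\]
is control equivalent to $S$, and $\ell\subseteq f$ for every control equivalent $f$.

\textbf{Example III.2} We have $x(\varepsilon)=\{(0,p)\}$ and $x(a)=\{(1,p)\}$, and the other estimates are empty. The interval at $\varepsilon$ runs from $\{a,c\}$ to $\{a,c,d\}$. At every other observation it runs from $\{c\}$ to $\Sigma$.

\section{Obfuscation Against Covert Actuator Attackers}

\subsection{Damage strings}

For a supervisor $f$, put $f^+(w)=f(w)\cup U$, and call the members of
\[
D(f)=L(f^+)\cap L_m(G)
\]
its \emph{damage strings}.

\textbf{Lemma IV.1:} A supervisor $f$ is resilient if and only if $D(f)=\varnothing$.

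\emph{Proof:} See Appendix \ref{app:attacker}. \hfill$\blacksquare$

\textbf{Corollary IV.1:} If $f\in\mathcal{F}$ and $g$ is a supervisor with $\ell\subseteq g\subseteq f$, then $g\in\mathcal{F}$. In particular, $\mathcal{F}\ne\varnothing$ if and only if $\ell$ is resilient.

\emph{Proof:} The supervisor $g$ inherits condition (ii) of Lemma III.1 from $\ell$ and $f$, and $D(g)\subseteq D(f)=\varnothing$. For the second claim take $g=\ell$. \hfill$\blacksquare$

The behavior of $G$ under $\ell^+$ is described by a graph on $Q\times X$. For every $\sigma\in En_G(q)\cap(\lo(x)\cup U)$, it has an edge labeled $\sigma$ from $(q,x)$ to $(\xi(q,\sigma),x')$, where $x'=\delta(x,\sigma)$ if $\sigma\in\Sigma_o$, and $x'=x$ otherwise. Call a pair \emph{doomed} if a path, possibly of length zero, leads from it to $Q_d\times X$. One backward search finds all the doomed pairs. By Lemma IV.1, $\ell$ is resilient if and only if $(q_0,x(\varepsilon))$ is not doomed.

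\subsection{Generation of all obfuscated supervisors}

For $Y\subseteq Q$ and $\gamma\in\Gamma$, let $Y^\gamma$ be the set of states reachable from $Y$ in $G$ by strings over $(\gamma\cap\Sigma_{uo})\cup U$. Say that $\gamma$ is \emph{allowed} at $(x,Y)$ if
\begin{enumerate}[C1)]
\item $\lo(x)\subseteq\gamma\subseteq\hi(x)$;
\item $Y^\gamma\cap Q_d=\varnothing$;
\item no pair $(q,\delta(x,\sigma))$ with $\sigma\in\gamma\cap\Sigma_o$ and $q\in\xi(Y^\gamma,\sigma)$ is doomed.
\end{enumerate}
If $\ell$ is not resilient, let $N$ be the empty automaton. Otherwise, let $N$ be the accessible part of the following automaton over $\Sigma\cup\Gamma$.
\begin{enumerate}[1.]
\item Its states are the \emph{control states} $(x,Y)$ and the \emph{reaction states} $(x,Z,\gamma)$, where $x\in X$, $Y,Z\subseteq Q$ and $\gamma\in\Gamma$.
\item Each command $\gamma$ allowed at $(x,Y)$ leads from there to $(x,Y^\gamma,\gamma)$.
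\item At $(x,Z,\gamma)$, each $\sigma\in\gamma\cap\Sigma_{uo}$ is a self-loop, and each $\sigma\in\gamma\cap\Sigma_o$ leads to $(\delta(x,\sigma),\xi(Z,\sigma))$.
\item The initial state is $(x(\varepsilon),\{q_0\})$.
\end{enumerate}

Along any history $h$, written as in (\ref{eq:history}), put
\[
x_i=x(w_i),\quad Y_0=\{q_0\},\quad Z_i=Y_i^{\gamma_i},\quad Y_{i+1}=\xi(Z_i,\sigma_{i+1}).
\]
If $N$ is nonempty, then $L(N)$ consists of the histories in which each command $\gamma_i$ is allowed at $(x_i,Y_i)$. Moreover, whenever $h\in L(BT(f))$,
\begin{equation}\label{eq:estimate}
Z_i=\{\xi(q_0,s)\mid s\in L(G)\cap L(f^+),\ P(s)=w_i\}.
\end{equation}
Indeed, the strings of $L(f^+)$ that project to $w_i$ are exactly the strings $v_0\sigma_1v_1\cdots\sigma_iv_i$ with $v_j\in((\gamma_j\cap\Sigma_{uo})\cup U)^*$.

Define the \emph{completion} $f_h$ of $h$ by $f_h(w_i)=\gamma_i$ for each command $\gamma_i$ of $h$, and $f_h(w)=\ell(w)$ for every other $w$. It differs from $\ell$ at finitely many arguments, so it is a finite-state supervisor. Clearly $h\in L(BT(f_h))$.

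\textbf{Proposition IV.1:} A history $h$ is in $L(N)$ if and only if $f_h\in\mathcal{F}$.

\emph{Proof:} See Appendix \ref{app:completion}. \hfill$\blacksquare$

\textbf{Theorem IV.1:} For every plant $G$, supervisor $S$, and sets $\Sigma_{c,a}\subseteq\Sigma_c$ and $\Sigma_{o,a}\subseteq\Sigma$, the following hold.
\begin{enumerate}[1)]
\item $L(N)=\bigcup_{f\in\mathcal{F}}L(BT(f))$.
\item A supervisor $f$ is in $\mathcal{F}$ if and only if $L(BT(f))\subseteq L(N)$.
\item If $N$ is nonempty, each of its control states has an allowed command, and any choice of one such command per control state defines a member of $\mathcal{F}$.
\end{enumerate}

\emph{Proof:} See Appendix \ref{app:main}. \hfill$\blacksquare$

\textbf{Theorem IV.2:} Problems 1 and 2 can be solved in time polynomial in $2^{|Q|}$, $|Q_S|$, $|\Sigma|$ and $|\Gamma|$.

\emph{Proof:} By Theorem IV.1, $N$ solves Problem 1. It has at most $(|\Gamma|+1)4^{|Q|}|Q_S|$ states. Once $X$, $\delta$ and the doomed pairs are known, each of its transitions is found by a search in $G$. For Problem 2, by Corollary IV.1, report that $\mathcal{F}$ is empty if $(q_0,x(\varepsilon))$ is doomed, and return $\ell$ otherwise. \hfill$\blacksquare$

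\textbf{Example IV.1} The doomed pairs are those with plant state $4$ or $5$, so $\ell\in\mathcal{F}$. Both $\{a,c\}$ and $\{a,c,d\}$ are allowed initially. The observation $a$ then leads to $(x(a),\{1,3\})$, where C3 excludes exactly the commands containing $d$. Every other continuation leads to $(\varnothing,\varnothing)$, where all commands are allowed. So $f\in\mathcal{F}$ if and only if $f(\varepsilon)$ is one of the two initial commands and $d\notin f(a)$.

The proof of the main theorem ends here. For comparison, we also recover \cite[Theorem IV.3]{TLS22} for the particular automaton constructed there.

\textbf{Proposition IV.2:} Under the assumptions of \cite{TLS22}, namely that $\Sigma_{c,a}\subseteq\Sigma_{o,a}$ and $S$ is not resilient, the automaton $ONS$ of \cite{TLS22} satisfies $L(ONS)=L(N)$.

\emph{Proof:} See Appendix \ref{app:ons}. \hfill$\blacksquare$

\section{Conclusions}

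We have derived the decidability of supervisor obfuscation from two facts: there is a least control equivalent supervisor, and shrinking commands preserves resilience. The second fact uses that the attacker reads the commands and that detection depends only on the last command and the event observed. We make no claim for attackers that cannot read the commands, for other detection mechanisms, or for sensor attacks.

\appendices

\section{Proof of Lemma III.1}\label{app:interval}

Since $\Sigma_{uc}\subseteq f(w)$, the two inclusions at $w$ say precisely that, for all $s\in K$ with $P(s)=w$ and all $\sigma$ with $s\sigma\in L(G)$,
\begin{equation}\label{eq:local}
\sigma\in f(w)\iff s\sigma\in K.
\end{equation}
If (i) holds, every such $s$ is in $L(f)$. Then $\sigma\in f(w)$ is equivalent to $s\sigma\in L(G)\cap L(f)=K$, which gives (ii). Clearly (ii) implies (iii).

Assume (iii). The languages $K$ and $L(G)\cap L(f)$ are prefix-closed subsets of $L(G)$ containing $\varepsilon$. If $s$ lies in both, then $P(s)\in L(f)$, so by (\ref{eq:local}) a string $s\sigma$ lies in both or in neither. Induction on length gives (i). \hfill$\blacksquare$

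\section{Proof of Lemma IV.1}\label{app:attacker}

Take the strings of $G\|M(f)$ that contain no move of type (c), and erase their commands. By (a) and (b), the result is exactly $L(G)\cap L(f^+)$. A covert attacker permits only such strings, so if it is damage-reachable, then $D(f)\ne\varnothing$.

For the converse, let $\mathcal{A}_0$ have state set $\Gamma$ and initial state $\Sigma_{uc}$. Each command $\gamma$ leads from every state to the state $\gamma$. At the state $\gamma$, the events in $(\Sigma_{c,a}\cap\Sigma_o)-\gamma$ are undefined, and all other events of $\Sigma$ are self-loops. This automaton disables only attackable events and changes state only on commands, so it is an attacker for every $\Sigma_{o,a}$. It blocks the moves of type (c) and no others. Hence it is covert, and it is damage-reachable if $D(f)\ne\varnothing$. \hfill$\blacksquare$

\section{Proof of Proposition IV.1}\label{app:completion}

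If $\ell$ is not resilient, both sides are false by Corollary IV.1. If $\ell$ is resilient and $h=\varepsilon$, both are true. So let $\ell$ be resilient, and let $h$ have commands $\gamma_0,\dots,\gamma_n$.

By Lemma III.1, $f_h$ is control equivalent to $S$ if and only if C1 holds for every $i\le n$. Assume that it does, so that $\ell\subseteq f_h$. By Lemma IV.1, it remains to show that $D(f_h)\ne\varnothing$ if and only if C2 or C3 fails for some $i$.

(If) When C2 fails at $i$, (\ref{eq:estimate}) supplies a damage string. When C3 fails at $i$, (\ref{eq:estimate}) supplies $s\sigma\in L(G)\cap L(f_h^+)$ such that the pair $(\xi(q_0,s\sigma),x(P(s\sigma)))$ is doomed. Let $t$ label a path from this pair to $Q_d\times X$. Since $\ell\subseteq f_h$, we have $s\sigma t\in D(f_h)$.

(Only if) Let $s\in D(f_h)$, and take the largest $i\le n$ with $w_i\le P(s)$. If $P(s)=w_i$, then C2 fails at $i$ by (\ref{eq:estimate}). Otherwise $s=s'\sigma t$ with $P(s')=w_i$ and $\sigma\in\gamma_i\cap\Sigma_o$, and $\xi(q_0,s')\in Z_i$ by (\ref{eq:estimate}). By the choice of $i$, none of $w_0,\dots,w_n$ has the prefix $w_i\sigma$. So $f_h$ agrees with $\ell$ at $w_i\sigma$ and at all its extensions. Hence $t$ labels a path from $(\xi(q_0,s'\sigma),\delta(x_i,\sigma))$ to $Q_d\times X$, and C3 fails at $i$. \hfill$\blacksquare$

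\section{Proof of Theorem IV.1}\label{app:main}

1) If $h\in L(N)$, then $f_h\in\mathcal{F}$ by Proposition IV.1, and $h\in L(BT(f_h))$. Conversely, if $h\in L(BT(f))$ with $f\in\mathcal{F}$, then $\ell\subseteq f_h\subseteq f$. So $f_h\in\mathcal{F}$ by Corollary IV.1, and $h\in L(N)$ by Proposition IV.1.

2) Necessity follows from 1). Suppose that $L(BT(f))\subseteq L(N)$. For each $w=\sigma_1\cdots\sigma_n\in L(f)\cap\Sigma_o^*$, the history $f(w_0)\sigma_1f(w_1)\cdots\sigma_nf(w_n)$ is in $L(N)$. So $f(w)$ is allowed at $(x(w),Y_n)$. By C1 and Lemma III.1(iii), $f$ is control equivalent to $S$. By C2 and (\ref{eq:estimate}), no damage string projects to such a $w$. Every string of $L(f^+)$ projects into $L(f)$, so $D(f)=\varnothing$ and $f$ is resilient.

3) Let $h$ lead to a given control state. By 1), $h\in L(BT(f))$ for some $f\in\mathcal{F}$, and the next command of $f$ extends $h$ within $L(N)$. That command is therefore allowed. Choosing one allowed command at each control state, and following the transitions of $N$, defines a finite-state supervisor whose histories all lie in $L(N)$. By 2), it is in $\mathcal{F}$. \hfill$\blacksquare$

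\section{Proof of Proposition IV.2}\label{app:ons}

We use only the definition of $ONS$, which has four stages.
\begin{enumerate}[1.]
\item The automaton $BPNS$ generates the histories whose commands satisfy $E\subseteq\gamma$ and $En_G(q)\cap\gamma\subseteq E$ for all $(q,p)$ in the current estimate $x$. Here $E=\bigcup_{(q,p)\in x}(En_G(q)\cap En_S(p))$, and the dump state stands for $x=\varnothing$. As the pairs in $x$ share $p$, this is C1.
\item Procedure 1 adds the attack moves and computes the supremal covert attacker. Since $\mathcal{A}_0$ blocks only the detecting moves, the supremal attacker permits every undetected string.
\item Procedure 2 computes the supremal supervisor that controls $\Gamma$, observes $\Sigma_o\cup\Gamma$, and excludes the undetected strings reaching $Q_d$. The attack moves are then dropped. This deletes $\gamma_i$ exactly when damage can occur before the next command, that is, when $Q_d$ meets $Z_i$ or some $\xi(Z_i,\sigma)$ with $\sigma\in\gamma_i\cap\Sigma_o$.
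\item Procedure 3 repeatedly deletes every command after which an observation leads to a control state with no command left. The result is empty if the initial state has none.
\end{enumerate}
The commands of $N$ are present in stage 1 by C1. They survive stage 3 by C2 and C3, since all pairs in $Q_d\times X$ are doomed. They survive every round of stage 4 by Theorem IV.1, part 3). Thus $L(N)\subseteq L(ONS)$.

Conversely, suppose that after some history of $ONS$ a command is due at $(x_i,Y_i)$, and that $(q,x_i)$ is doomed for some $q\in Y_i$. Let $v_0\tau_1v_1\cdots\tau_kv_k$, with $v_j\in\Sigma_{uo}^*$ and $\tau_j\in\Sigma_o$, label a path from this pair to $Q_d\times X$. Choose the history, $q$ and the path so that $k$ is least.

By stages 4 and 1, $ONS$ offers a command $\gamma\supseteq\lo(x_i)$ at this point, so $\xi(q,v_0)\in Y_i^\gamma$. If $k=0$, stage 3 would have deleted $\gamma$. If $k>0$, then $\tau_1\in\gamma$, and appending $\gamma\tau_1$ to the history gives a smaller $k$. So no such history exists.

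It follows that $(q_0,x(\varepsilon))$ is not doomed unless $ONS$ is empty, and that every command of $ONS$ satisfies C3 as well as C1 and C2. Hence $L(ONS)\subseteq L(N)$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{CWKL18} L. K. Carvalho, Y.-C. Wu, R. Kwong and S. Lafortune, ``Detection and mitigation of classes of attacks in supervisory control systems,'' \emph{Automatica}, vol. 97, pp. 121--133, 2018.

\bibitem{LZS19b} L. Lin, Y. Zhu and R. Su, ``Bounded synthesis of resilient supervisors,'' arXiv:1903.08358.

\bibitem{Su20} R. Su, ``On decidability of existence of nonblocking supervisors resilient to smart sensor attacks,'' arXiv:2009.02626.

\bibitem{ZLS18} Y. Zhu, L. Lin and R. Su, ``Supervisor obfuscation against actuator enablement attack,'' arXiv:1811.02932.

\bibitem{TLS22} R. Tai, L. Lin and R. Su, ``Supervisor obfuscation against covert actuator attackers,'' arXiv:2205.02383, 2022.

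\bibitem{TLS24} R. Tai, L. Lin and R. Su, ``On decidability of existence of fortified supervisors against covert actuator attackers,'' \emph{IEEE Trans. Autom. Control}, vol. 69, pp. 1898--1905, 2024. Numbering follows arXiv:2307.15972.

\bibitem{SW04} R. Su and W. M. Wonham, ``Supervisor reduction for discrete-event systems,'' \emph{Discrete Event Dyn. Syst.}, vol. 14, pp. 31--53, 2004.

\bibitem{RW90} K. Rudie and W. M. Wonham, ``The infimal prefix-closed and observable superlanguage of a given language,'' \emph{Syst. Control Lett.}, vol. 15, pp. 361--371, 1990.

\bibitem{YL16r} X. Yin and S. Lafortune, ``On the maximally-permissive range control problem in partially-observed discrete event systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016.

\bibitem{LZS19} L. Lin, Y. Zhu and R. Su, ``Synthesis of covert actuator attackers for free,'' arXiv:1904.10159.

\bibitem{YL16} X. Yin and S. Lafortune, ``A uniform approach for synthesizing property-enforcing supervisors for partially-observed discrete-event systems,'' \emph{IEEE Trans. Autom. Control}, vol. 61, pp. 2140--2154, 2016.

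\bibitem{CL08} C. G. Cassandras and S. Lafortune, \emph{Introduction to Discrete Event Systems}, 2nd ed. Springer, 2008.

\end{thebibliography}

\end{document}
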